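\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sinc}{sinc}

\title{Hamiltonian Certification and Quantum Search without Magic}
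\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal protocol for certifying an arbitrary Hamiltonian rests on amplitude estimation, whose reflections are non-Clifford gates. We show that the quadratic speedup survives when every gate between the queries is a Clifford gate. Given uncontrolled queries to an arbitrary $n$-qubit unitary and its inverse, Clifford circuits with three ancillary qubits decide whether the unitary is a scalar or is $\eps$-far from all unimodular scalars in normalized Frobenius norm. They make $\eps^{-1}\polylog(1/\eps)$ queries, independently of $n$. Up to the logarithmic factor, this is optimal even for a universal quantum computer.

It follows that, given time reversal and access to the target evolution, stabilizer operations certify traceless Hamiltonians of bounded norm with nearly optimal evolution time and query count at once. It also follows that unstructured search over $N$ items takes $\sqrt N\polylog N$ queries with no non-Clifford gate outside the oracle. The best earlier bound that we know of in this model is $O(N^{0.793})$.

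Using time reversal and short pulses, we also give a stabilizer protocol for tolerant certification with the optimal evolution time $O((\eps_2-\eps_1)^{-1})$. It needs no ancilla if $\eps_1=0$ or $\eps_2-\eps_1\ge 48L2^{-n/2}$, where $L$ bounds the norms of the Hamiltonians.
\end{abstract}

\tableofcontents

\section{Introduction}

Certification asks whether a device does what its specification says. For a quantum simulator, the specification is a Hamiltonian $H_0$, and the device supplies the evolution $e^{-\ii Ht}$ of an unknown $H$. Gao, Ji, Wang, Yu and Zhao~\cite{GJW} showed that, with time reversal, total evolution time $\Theta(1/\eps)$ detects a deviation of size $\eps$ in normalized Frobenius norm. The bound does not depend on the number of qubits or on the structure of $H$. Their protocol uses $n+2$ ancillas, controlled evolution and amplitude estimation. They also gave a forward-only protocol that needs just stabilizer states and syndrome measurements besides the target evolution. Its evolution time grows as $m^{3/2}/\eps$, where $m$ is the number of Pauli terms.

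The two protocols differ in two main resources. One is time reversal, which is now known to be necessary for the optimal scaling~\cite{ACC,ELZ}. The other is the computational power of the verifier. Stabilizer operations can be simulated classically, and they are the cheap operations of most fault-tolerant architectures. What they lack is known as \emph{magic}. Amplitude estimation consumes magic at every step, because the reflection about a state of three or more qubits is not a Clifford gate. These reflections look hard to avoid: a deviation concentrated on one basis state turns certification into unstructured search, and the reflection into Grover's diffusion operator~\cite{Gro}. This raises the question:
\[
\textit{Does the quadratic speedup in certification and search require non-Clifford gates?}
\]
We show that, up to logarithmic factors, it does not.

\subsection{Main results}

A \emph{stabilizer algorithm} prepares qubits in $\ket0$, applies Clifford gates and queries, and measures in the computational basis. Classical computation and randomness are free. The queries are not controlled. We write $\|\cdot\|_F$ for the normalized Frobenius norm and put $\dist(U)=\min_\varphi\|U-e^{\ii\varphi}I\|_F$.

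\begin{theorem}[Main]\label{thm:main}
For every $n\ge1$ and $0<\eps\le1/2$ there is a non-adaptive stabilizer algorithm on $n+3$ qubits with the following property. Given any $n$-qubit unitary $U$, it makes $\eps^{-1}\polylog(1/\eps)$ queries to $U$ and $U^\dagger$. It always accepts if $\dist(U)=0$, and it rejects with probability at least $2/3$ if $\dist(U)\ge\eps$.
\end{theorem}

Applied to $U_0^\dagger U$, the theorem certifies an implementation $U$ of any Clifford circuit $U_0$, given $U^\dagger$ as well. Testing with one query per run takes order $1/\eps^2$ queries. One might hope to prove the theorem by first extracting magic states from $U$. For a search oracle, however, the only non-Clifford behaviour is at the marked item, which is what we are trying to find.

\subsubsection{Implications for Hamiltonians}

\begin{problem}[Hamiltonian certification~\cite{GJW}]\label{prob}
Let $H$ and $H_0$ be traceless $n$-qubit Hamiltonians with $\|H\|,\|H_0\|\le L$. Certification to precision $(\eps_1,\eps_2)$ is the task of accepting if $\|H-H_0\|_F\le\eps_1$ and rejecting if $\|H-H_0\|_F\ge\eps_2$.
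\end{problem}

Like both protocols of~\cite{GJW}, ours use the target evolution. It enters only through the \emph{echo} $E(t)=e^{\ii H_0t}e^{-\ii Ht}$, so the target may itself be a black box. A query is one use of $E(t)$ or $E(t)^\dagger$, and it costs evolution time $t$. In particular, we assume time reversal. We do not claim that the target evolution is a Clifford gate.

\begin{corollary}\label{cor:ham}
A stabilizer algorithm with three ancillas solves Problem~\ref{prob} to precision $(0,\eps)$, for $0<\eps\le 2L$, with success probability $2/3$. It makes $(L/\eps)\polylog(L/\eps)$ queries, each of duration $1/(4L)$. Its total evolution time is $\eps^{-1}\polylog(L/\eps)$.
\end{corollary}

\subsubsection{Implications for search}

Let $N=2^n$, and let $f\colon\{0,1\}^n\to\{0,1\}$ be given by the usual oracle $\ket{x,b}\mapsto\ket{x,b\oplus f(x)}$.

\begin{corollary}[Search without magic]\label{cor:search}
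A stabilizer algorithm finds $x$ with $f(x)=1$, or reports that there is none, with $\sqrt N\polylog N$ queries and error probability at most $1/N$.
\end{corollary}

One search is enough to turn the oracle into a supply of Toffoli gates, or else to learn it completely. This gives a general statement.

\begin{corollary}\label{cor:compile}
Suppose an algorithm with classical output uses $Q$ queries to $f$, $G$ Toffoli gates, and otherwise only stabilizer operations. Then a stabilizer algorithm with $Q+G+\sqrt N\polylog N$ queries samples its output to total variation distance $1/N$. No bound is claimed on its classical running time.
\end{corollary}

For example, the minimum of $N$ numbers of $\polylog N$ bits each~\cite{DH} can be found by a stabilizer algorithm with $\sqrt N\polylog N$ queries.

\subsubsection{Ancilla-free approach}

If we count only evolution time and allow many short queries, a different and simpler protocol removes the logarithms. It also handles tolerance.

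\begin{theorem}\label{thm:free}
Let $0\le\eps_1<\eps_2\le2L$, $\gamma=\eps_2-\eps_1$ and $0<\delta\le1/3$. A stabilizer algorithm with queries to $E(t)^{\pm1}$ solves Problem~\ref{prob} with error probability $\delta$, total evolution time $O(\gamma^{-1}\log(1/\delta))$ and $O((L/\gamma)^2\log(1/\delta))$ queries. It uses no ancilla if $\eps_1=0$ or $\gamma\ge48L2^{-n/2}$, and $n$ ancillas otherwise.
\end{theorem}

Gao et al.\ ask for the optimal evolution time of ancilla-free certification. Theorem~\ref{thm:free} answers this when time reversal is allowed, except at exponentially small gaps. Table~\ref{tab} compares the protocols.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccccc}
\toprule
Reference & Other gates & Ancillas & Time reversal & Evolution time & Queries\\
\midrule
\cite{GJW}, coherent & universal & $n+2$ & yes & $1/\eps$ & $m^{3/2}/\eps$\\
\cite{GJW}, ancilla-free$^*$ & Clifford & $0$ & no & $m^{3/2}/\eps$ & $m^{15/4}/\eps$\\
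\midrule
Corollary~\ref{cor:ham}$^*$ & Clifford & $3$ & yes & $1/\eps$ & $L/\eps$\\
Theorem~\ref{thm:free} & Clifford & $0$ & yes & $1/\eps$ & $(L/\eps)^2$\\
\bottomrule
\end{tabular}
\caption{Certification to precision $(0,\eps)$ with constant error probability. All rows use the target evolution. The first two assume $m$ Pauli terms with bounded coefficients, in which case $L=O(m)$. A star means that logarithmic factors are omitted.}\label{tab}
\end{table}

\subsection{Technical overview}

We first describe the ideas for a single marked item $x$ and the initial state $\ket{+}^{\otimes n}$.

\paragraph{Cancellation by two-qubit diffusers.}
Grover's diffuser $D$ on two qubits is a Clifford gate, and $\ket x+D\ket x=\ket{++}$ for every two-bit string $x$. Split the register into $k=n/2$ pairs and apply $D$ to the pairs selected by the binary digits of $t$. This turns $\ket x$ into a vector $x_t$, and conjugating the oracle by the same gates makes it act on $x_t$. There are only $\sqrt N$ of these vectors, yet their sum is exactly $\ket+^{\otimes n}$. Moreover, every partial sum $x_0+\dots+x_{t-1}$ has norm at most $k$.

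\paragraph{A walk inside the unit ball.}
After division by $k$, the partial sums form a path inside the unit ball from $0$ to $\ket+^{\otimes n}/k$. Each step is parallel to a vector on which the oracle can act. We make the path unitary by storing the missing norm on $x_t$ with a flag qubit set to $1$. Run backwards from $\ket+^{\otimes n}\ket0$, the resulting circuit puts amplitude $1/k$ on $\ket x\ket1$ after $O(\sqrt N)$ steps.

\paragraph{Conditional gates from the oracle.}
Each step reflects the flag about a prescribed axis, conditioned on the register being in the state $x_t$. These gates are not Clifford, but they need to be nontrivial only where the oracle is nontrivial. We can therefore compile them from the oracle without knowing $x$. The controls come from random Pauli gates, which move the register away from the marked item whenever a control qubit is off.

\paragraph{Arbitrary unitaries.}
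A general $U$ has unknown eigenvectors and eigenphases. We pass to a power of $U$ with enough of its spectrum in a short interval, and we make the compiled gates accurate on that whole interval. Random stabilizers of a random stabilizer state take the place of the qubit pairs. The geometry of the walk is now only approximate, and the accumulated error in the state can exceed the signal. We show that the error in the one amplitude we need is of second order.

\paragraph{Commutator drive.}
For Theorem~\ref{thm:free}, write $\Delta=H-H_0$. If $g$ is a Pauli operator, then $\ii[g,\Delta]$ is a difference of two Clifford conjugates of $\Delta$. Averaging over the stabilizers of $\psi$ gives $\ii[\proj\psi,\Delta]$. This Hamiltonian has rank at most two, and its frequency is the standard deviation of $\Delta$ in $\psi$.

\subsection{Related work}

\paragraph{Hamiltonian certification.}
Without time reversal, certifying arbitrary Hamiltonians of norm at most one takes time $\Theta(\min\{\eps^{-2},2^{n/2}\eps^{-1}\})$, even with universal gates~\cite{ACC}; see also~\cite{ELZ,TW}. Local Hamiltonians can be certified in time $O(1/\eps)$ from forward evolution~\cite{LS,BCE}. Flammia et al.~\cite{FKM} study certification with single-qubit operations. Our results make no locality or sparsity assumption.

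\paragraph{Search with small diffusers.}
Diffusers on few qubits have been used to lower the gate count of search~\cite{Gro02,AdW,BGH,BM}. The closest result is due to Bria\'nski et al.~\cite[footnote~1]{BGH}. They observe that their recursion, run with two-qubit diffusers only, finds a unique marked item with $O(3^{n/2})=O(N^{0.793})$ queries. That is a stabilizer algorithm. Their $O(\sqrt N)$ algorithm uses larger diffusers, which are not Clifford. Gosset, Kothari and Zhang~\cite{GKZ} implement the full diffuser to error $\xi$ with $O(\log(1/\xi))$ non-Clifford gates by hashing with random parities. They also prove a lower bound of $\Omega(\min\{n,\log(1/\xi)\})$ $T$ gates. We use similar hashing, but we never implement the diffuser.

\paragraph{Other related works.}
Adding a control by random Pauli conjugation is due to Dong et al.~\cite{DNSM}. Our error reduction adapts the refocusing sequences of Sardharwalla et al.~\cite{SCHL}. The flag qubit resembles the ancilla in Tulsi's planar search~\cite{Tul}, and the vector we track plays a role like the catalysts of Belovs and Yolcu~\cite{BY}. The commutator drive is a linear transformation of an unknown Hamiltonian in the sense of Odake et al.~\cite{OKSM}, implemented by Campbell's random compiler~\cite{Cam}.

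\subsection{Discussion}

For arbitrary Hamiltonians, time reversal is essential to the optimal scaling and non-Clifford control is not. The logarithmic factor in Theorem~\ref{thm:main} is large, and we have not tried to optimize it. Three questions remain open.
\begin{enumerate}
\item Can a stabilizer algorithm search with $O(\sqrt N)$ queries, or is some growing overhead necessary?
\item Does the result extend to amplitude amplification for an arbitrary state preparation unitary? Our proof uses a promise on the Frobenius norm.
\item Can tolerant certification be done with $(L/\gamma)\polylog(L/\gamma)$ queries and Clifford gates?
\end{enumerate}

\section{Preliminaries}

\subsection{Notations}

Let $d=2^n$ and $\|A\|_F=(\tr(A^\dagger A)/d)^{1/2}$. An unsubscripted norm is the operator norm or the Euclidean norm. We write $\polylog(x)$ for $O(\log^{c}(2+x))$, where all constants are absolute. For a unitary $U$ we have $\dist(U)^2=2-2|\tr U|/d$. Since queries are uncontrolled, the global phase of $U$ affects no outcome, and we may choose it in the analysis.

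\subsection{Pauli and stabilizer formalism}

Clifford unitaries may carry any global phase. For a stabilizer state $\psi$, let $\cG_\psi$ be its group of signed Hermitian Pauli stabilizers. For uniform $g\in\cG_\psi$ and a uniform Pauli matrix $\sigma$,
\begin{equation}\label{eq:twirl}
\E\,g=\proj\psi,\qquad \E\,\sigma A\sigma=\frac{\tr A}{d}\,I .
\end{equation}
Uniformly random stabilizer states form a $2$-design~\cite{DCEL}, that is,
\begin{equation}\label{eq:design}
\E\,\bra\psi A\ket\psi\bra\psi B\ket\psi=\frac{\tr A\,\tr B+\tr(AB)}{d(d+1)} .
\end{equation}
For a Hermitian Pauli operator $g$, the gate $R_g=(I+\ii g)/\sqrt2$ is Clifford. If $z$ and $z'$ are commuting Hermitian Pauli operators, then comparing joint eigenspaces gives
\begin{equation}\label{eq:D}
\tfrac12(z+z'+zz'-I)=e^{-3\pi\ii/4}R_zR_{z'}R_{zz'} .
\end{equation}
This operator is therefore a Clifford involution. It fixes every state that is fixed by $z$ and $z'$.

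\subsection{Universality}

\begin{fact}[\cite{NRS}, \cite{DN}]\label{fact:univ}
Fix a $q$-qubit unitary $G$ that is not Clifford. Then $G$ and the $q$-qubit Clifford group generate a dense subgroup of $\mathrm{PU}(2^q)$. By the Solovay--Kitaev theorem, every $q$-qubit unitary is within $\xi$, up to a phase, of a product of $O_{G,q}(\log^4(2+1/\xi))$ Clifford gates and copies of $G^{\pm1}$.
\end{fact}

\section{A search walk with two-qubit diffusers}

This section takes place in a model space that does not depend on the oracle. Let $k\ge1$ and $T=2^k$. Give $(\mathbb C^4)^{\otimes k}$ the basis $\ket a$, $a\in\mathbb F_2^{2k}$, and let $X_i$ flip bit $i$. For $0\le t<T$ with binary digits $t_1,\dots,t_k$, least significant first, define
\[
D_j^\circ=\tfrac12(X_{2j-1}+X_{2j}+X_{2j-1}X_{2j}-I),\qquad
D^\circ(t)=\prod_{j=1}^k(D_j^\circ)^{t_j},\qquad x_t=D^\circ(t)\ket0 .
\]
Adjoin a flag qubit. A \emph{real reflection} is a real orthogonal $2\times2$ matrix of determinant $-1$, such as the Pauli matrix $Z$. For a real reflection $F$, put
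\[
\Gamma^\circ(t,F)=I+\proj{x_t}\otimes(F-I).
\]

\begin{lemma}[The walk]\label{lem:walk}
There is a sequence $(t^{(s)},F^{(s)})$, $1\le s\le S$, with $S\le5T$, that depends only on $k$ and has the following property. Put $\beta_0=\ket0\otimes\ket1$ and $\beta_s=\Gamma^\circ(t^{(s)},F^{(s)})\beta_{s-1}$. Then the coordinates of $\beta_S$ with flag $0$ sum to $T/k$.
\end{lemma}

\begin{proof}
We have $x_t=u_{t_1}\otimes\dots\otimes u_{t_k}$, where $u_0=(1,0,0,0)$ and $u_1=\frac12(-1,1,1,1)$. The coordinates of each $x_t$ sum to $1$. Also $\langle u_0,u_1\rangle=-\frac12$, so $u_0+u_1$ is a unit vector. Hence the sum of the $x_t$ over any aligned dyadic block of indices is a unit vector. For $t\le T$, the set $\{0,\dots,t-1\}$ is a disjoint union of at most $k$ such blocks. The vectors
\[
y_t=\frac1k\sum_{t'<t}x_{t'}
\]
therefore satisfy $\|y_t\|\le1$. Let $\mu_t=(1-\|y_t\|^2)^{1/2}$, and define real unit vectors
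\[
b_t=y_t\otimes\ket0+\mu_t\,x_t\otimes\ket1,\qquad
b_t'=y_{t+1}\otimes\ket0+\mu_{t+1}\,x_t\otimes\ket1 .
\]
We move along $\beta_0=b_0\to b_0'\to b_1\to\dots\to b_{T-1}'$.

The difference $b_t'-b_t$ lies in the plane $x_t\otimes\mathbb R^2$. Both are unit vectors, so their projections onto this plane have equal length. Some real reflection $F$ maps one projection to the other, and then $\Gamma^\circ(t,F)b_t=b_t'$.

To pass from $b_t'$ to $b_{t+1}$, we change the digits of $t$ one at a time. The gate $\Gamma^\circ(t,Z)$ acts as the identity on flag $0$ and as $I-2\proj{x_t}$ on flag $1$. If $t$ and $t'$ differ in one digit, then $\langle x_t,x_{t'}\rangle=-\frac12$, and
\[
(I-2\proj{x_t})(I-2\proj{x_{t'}})\,x_t=(I-2\proj{x_t})(x_t+x_{t'})=x_{t'} .
\]
So each digit change costs two gates. Counting from $0$ to $T-1$ changes fewer than $2T$ digits, which gives $S\le5T$. The flag-$0$ part of the final vector is $y_T$, whose coordinates sum to $T/k$.
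\end{proof}

\section{Stabilizer certification with nearly optimal query count}\label{sec:main}

We now realize the walk with an unknown unitary $V$, which will later be a power of $U$. The three ancillas are the flag and two work qubits.

\subsection{Conditional reflections}

Let $\Lambda_\varphi=I+(e^{\ii\varphi}-1)\proj{111}$ act on the ancillas. A \emph{word} $w$ is a formal product of three-qubit Clifford unitaries and letters $\Lambda^{\pm1}$. Its \emph{length} is the number of letters. We write $w(\varphi)$ for its value at $\Lambda=\Lambda_\varphi$, and we call $w$ \emph{silent} if $w(0)=I$.

\begin{lemma}[Silent synthesis]\label{lem:synth}
There are an absolute constant $K_0$, intervals $\cA_1,\dots,\cA_{K_0}$ with union $[\pi/2,3\pi/2]$, and a function $\ell(\xi)=\polylog(1/\xi)$ with $\ell(\xi)\ge1$, such that the following holds. For every $i$, every real reflection $F$ and every $0<\xi<1/2$, there is a silent word $w_F$ of length at most $\ell(\xi)$ with
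\[
\|w_F(\varphi)-F\otimes I\|\le\xi\qquad\text{for all }\varphi\in\cA_i .
\]
Here $F$ acts on the flag.
\end{lemma}

The proof is in Appendix~\ref{app:synth}. Let $w(V)$ be the circuit obtained by replacing $\Lambda$ with
\[
\Lambda(V)=I+(V-I)\otimes\proj{111}.
\]
On the eigenspace of $V$ with eigenvalue $e^{\ii\varphi}$, it applies $w(\varphi)$ to the ancillas. If $w$ is silent and has length at most $\ell$, then removing its letters one at a time shows that $\|w(\varphi)-I\|\le\ell|e^{\ii\varphi}-1|$. Hence, for every vector $\chi$,
\begin{equation}\label{eq:lip}
\|(w(V)^{\pm1}-I)\chi\|\le\ell\,\|((V-I)\otimes I)\chi\| .
\end{equation}

We cannot apply $\Lambda(V)$ directly. Instead we draw independent uniform Pauli matrices $\sigma_1,\sigma_2,\sigma_3$ and apply
\[
\widetilde\Lambda(V)=\Sigma^\dagger(V\otimes I)\Sigma,\qquad
\Sigma=\sum_{b\in\{0,1\}^3}\sigma_1^{1-b_1}\sigma_2^{1-b_2}\sigma_3^{1-b_3}\otimes\proj b .
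\]
The gate $\Sigma$ is a product of three singly controlled Pauli gates, so it is Clifford. The block of $\widetilde\Lambda(V)$ with $b=111$ is $V$. By~\eqref{eq:twirl}, every other block has mean $(\tr V/d)I$. Thus
\begin{equation}\label{eq:decoy}
\|\E\,\widetilde\Lambda(V)-\Lambda(V)\|=|\tr V/d-1| ,
\end{equation}
and the same holds for the adjoints. If $V=I$, then $\widetilde\Lambda(V)=I$.

\subsection{The stabilizer amplifier}

\begin{algorithm}[ht]
\caption{$\mathsf{Amplify}(V,k,i,\xi)$}\label{alg:amp}
Draw a uniform stabilizer state $\psi$ and independent uniform $z_1,\dots,z_{2k}\in\cG_\psi$\;
Put $D_j=\frac12(z_{2j-1}+z_{2j}+z_{2j-1}z_{2j}-I)$ and $D(t)=\prod_jD_j^{t_j}$\;
For the sequence of Lemma~\ref{lem:walk} and the words of Lemma~\ref{lem:synth} for $(i,\xi)$, put $\Gamma_s=D(t^{(s)})\,w_{F^{(s)}}(V)\,D(t^{(s)})$ and $W=\Gamma_S\cdots\Gamma_1$\;
Apply $W^\dagger$ to $\psi\otimes\ket{000}$, replacing each $\Lambda(V)^{\pm1}$ by an independent $\widetilde\Lambda(V)^{\pm1}$\;
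Measure the flag, and \textsc{Reject} if the outcome is $1$\;
\end{algorithm}

By~\eqref{eq:D}, Algorithm~\ref{alg:amp} is a stabilizer algorithm. It makes at most $5T\ell(\xi)$ queries to $V^{\pm1}$. If $V=I$, its circuit is the identity and it never rejects.

\begin{proposition}\label{prop:amp}
Suppose that $\|V-I\|_F\le\nu$ and $|\tr V/d-1|\le\nu^2/2$, and that a fraction $p>0$ of the eigenphases of $V$ lie in $\cA_i$ modulo $2\pi$. Let $T\nu\le1$, $0<\xi\le\nu^2$ and $\ell=\ell(\xi)$. Then $\mathsf{Amplify}(V,k,i,\xi)$ rejects with probability at least
\[
\frac1{16}\max\left\{0,\ \frac Tk\sqrt{\frac p2}-5000\,\ell^2T^2\nu^2\right\}^2 .
\]
\end{proposition}

The first term is the amplitude produced by the ideal walk. All errors are collected in the second term, which is quadratic in $T\nu$. The proof is in Appendix~\ref{app:amp}.

\subsection{Certifying an arbitrary unitary}

Fix $0<\eps\le1/2$ and set
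\[
h=\lceil\log_2(2\pi/\eps)\rceil,\qquad \kappa=\frac1{14K_0h},\qquad \ell=\ell(\eps^2),\qquad
\rho=\frac{\sqrt{\kappa/2}}{20000\,h\ell^2}.
\]
Then $1/\rho=\polylog(1/\eps)$, $\rho^2\le\kappa$ and $2\rho\le1$. The next lemma, proved in Appendix~\ref{app:scale}, finds a power of $U$ for which $p$ is comparable with $\nu^2$.

\begin{lemma}\label{lem:scale}
Let $\tr U\ge0$ and $\eta=\|U-I\|_F\ge\eps$. For every integer $r\ge1$,
\[
\|U^r-I\|_F\le r\eta,\qquad |\tr U^r/d-1|\le(r\eta)^2/2 .
\]
Moreover, for some $r\in\{1,2,4,\dots\}$ and some $i$, a fraction at least $\kappa(r\eta)^2$ of the eigenphases of $U^r$ lie in $\cA_i$.
\end{lemma}

If $r\eta$ is not small, no amplification is needed. Let $\mathsf{Basic}(V)$ apply $V$ to a uniform stabilizer state $\psi$, undo the preparation, and reject unless all qubits read $0$. By~\eqref{eq:design}, it rejects with probability
\begin{equation}\label{eq:basic}
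\frac d{d+1}\left(1-|\tr V/d|^2\right)\ge\frac23\left(1-|\tr V/d|^2\right).
\end{equation}

\begin{algorithm}[ht]
\caption{$\mathsf{Certify}(U,\eps)$}\label{alg:cert}
\For{each of $\lceil32/\rho^4\rceil$ rounds, and each $r\in\{1,2,4,\dots\}$ with $r\le1/\eps$}{
Run $\mathsf{Basic}(U^r)$\;
Run $\mathsf{Amplify}(U^r,k,i,\eps^2)$ for all $i\le K_0$ and all $k\ge1$ with $2^kr\le1/\eps$\;
}
\textsc{Reject} if any run rejected, and \textsc{Accept} otherwise\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:cert} performs $\polylog(1/\eps)$ runs, each with at most $5\ell/\eps$ queries. It never rejects a scalar $U$.

Suppose $\eta=\dist(U)\ge\eps$. Choose the phase so that $\tr U\ge0$, which makes $\eta=\|U-I\|_F$. Take $r$ and $i$ from Lemma~\ref{lem:scale}, and put $\nu=r\eta$. It suffices to find, in each round, one run that rejects with probability at least $\rho^4/16$. The algorithm then accepts with probability at most $e^{-2}$.

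\textbf{Case 1:} $\eta\ge\rho$. Here $\tr U/d=1-\eta^2/2\in[0,1]$. By~\eqref{eq:basic}, $\mathsf{Basic}(U)$ rejects with probability at least $\rho^2/3$.

\textbf{Case 2:} $\eta<\rho\le\nu$. Let $r'$ be the least power of two with $\nu'=r'\eta\ge\rho$. Then $r'$ divides $r$, $\nu'<2\rho$ and $r'\le1/\eps$. Since $|e^{\ii\varphi}-1|^2\ge2$ on $\cA_i$,
\[
\|U^{r'}-I\|_F^2\ge(r'/r)^2\,\|U^r-I\|_F^2\ge2\kappa\nu'^2 .
\]
With $\tau=\tr U^{r'}/d$, this gives
\[
1-|\tau|^2=\|U^{r'}-I\|_F^2-|\tau-1|^2\ge2\kappa\nu'^2-\nu'^4/4\ge\kappa\nu'^2\ge\rho^4 .
\]
So $\mathsf{Basic}(U^{r'})$ rejects with probability at least $2\rho^4/3$.

\textbf{Case 3:} $\nu<\rho$. Choose $T=2^k$ with $\rho\le T\nu<2\rho$. Then $rT\le1/\eps$, so $1\le k\le h$. Also $\eps^2\le\nu^2$. Proposition~\ref{prop:amp} applies to $V=U^r$ with $p\ge\kappa\nu^2$, and
\[
\frac Tk\sqrt{\frac p2}-5000\ell^2T^2\nu^2
\ge T\nu\left(\frac{\sqrt{\kappa/2}}h-10000\ell^2\rho\right)
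=10000\ell^2\rho\,T\nu\ge\rho^2 .
\]
So $\mathsf{Amplify}(U^r,k,i,\eps^2)$ rejects with probability at least $\rho^4/16$.
\end{proof}

Corollaries~\ref{cor:ham}, \ref{cor:search} and~\ref{cor:compile} are derived in Appendix~\ref{app:cor}.

\section{Ancilla-free certification}

Let $\Delta=H-H_0$. For a stabilizer state $\psi$ of the system, possibly together with ancillas, put
\[
\omega(\psi)=\left(\bra\psi\Delta^2\ket\psi-\bra\psi\Delta\ket\psi^2\right)^{1/2}\le2L .
\]

\begin{algorithm}[ht]
\caption{Commutator drive: $\mathsf{Drive}(\psi,t,r)$}\label{alg:drive}
Prepare $\psi$\;
\For{each of $r$ steps}{
Draw a uniform $g\in\cG_\psi$ and apply $\big(R_gE(t/r)R_g^\dagger\big)\big(R_g^\dagger E(t/r)^\dagger R_g\big)$\;
}
Undo the preparation and measure. Return $Y=1$ if all qubits read $0$, and $Y=-1$ otherwise\;
\end{algorithm}

\begin{lemma}\label{lem:drive}
Algorithm~\ref{alg:drive} uses evolution time $2t$. For some $r=O(1+L^2t^2)$, its output satisfies $|\E\,Y-\cos(2\omega(\psi)t)|\le1/50$.
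\end{lemma}

Whatever the spectrum of $\Delta$, the signal has a single frequency. We test this frequency at geometrically spaced scales, in the spirit of the binary check of~\cite{GJW}.

\begin{lemma}\label{lem:freq}
Let $0\le a<b\le2L$. Runs of Algorithm~\ref{alg:drive} distinguish $\omega(\psi)\le a$ from $\omega(\psi)\ge b$ with error probability $1/100$, evolution time $O(1/(b-a))$ and $O(L^2/(b-a)^2)$ queries.
\end{lemma}

It remains to compare $\omega(\psi)$ with the Frobenius norm.

\begin{lemma}\label{lem:conc}
If $\psi$ consists of $n$ Bell pairs, then $\omega(\psi)=\|\Delta\|_F$. If $\psi$ is a uniform $n$-qubit stabilizer state, then
\[
\Pr\left(\big|\omega(\psi)-\|\Delta\|_F\big|\le\frac{12L}{\sqrt d}\right)\ge\frac89,\qquad
\Pr\left(\omega(\psi)\ge\frac{\|\Delta\|_F}2\right)\ge\frac1{12}.
\]
\end{lemma}

These lemmas and Theorem~\ref{thm:free} are proved in Appendix~\ref{app:free}.

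\section{Lower bounds}

The matching lower bounds are known, and they allow arbitrary gates. Tolerant certification needs evolution time $\Omega(1/(\eps_2-\eps_1))$~\cite{GJW}. Search needs $\Omega(\sqrt N)$ queries~\cite{BBBV}. The same hybrid argument applies to $U_x=I-2\proj x$ and to $H_x=L(\proj x-I/N)$, since evolution under $H_x$ for any duration only changes the relative phase of $\ket x$. We have $\dist(U_x)=\Theta(N^{-1/2})$ and $\|H_x\|_F=\Theta(LN^{-1/2})$. Padding with idle qubits shows that, for sufficiently large $n$, the query counts of Theorem~\ref{thm:main} and Corollary~\ref{cor:ham} are optimal up to their logarithmic factors.

The Clifford gates between queries cannot be replaced by Pauli gates, even if the initial state and the final measurement are arbitrary. With only Pauli gates between $Q$ queries to $U_x$, each computational basis state acquires a sign for at most $Q$ values of $x$. The squared distance between the outputs for $U_x$ and for $I$ is then at most $4Q/N$ on average over $x$. A run that never rejects $I$ thus rejects a random $U_x$ with probability at most $4Q/N$. Summing over runs, a non-adaptive test of this kind needs $\Omega(N)=\Omega(\eps^{-2})$ queries.

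\appendix

\section{Deferred proofs in stabilizer certification}

\subsection{Conditional reflections}\label{app:synth}

\begin{proof}[Proof of Lemma~\ref{lem:synth}]
Let $C=\frac12(-I+\ii(X+Y+Z))$. This is a Clifford gate with $\det C=1$ and $C^3=I$, and conjugation by $C$ permutes $X,Y,Z$ cyclically. The Clifford involution $B=(X-Y)/\sqrt2$ anticommutes with $X+Y+Z$, so $BCB=C^{-1}$. Put $C_1=C\otimes I$ on the work qubits.

In the first two steps we use only words whose Clifford gates act on the work qubits. The value of such a word is $\proj0\otimes a(0)+\proj1\otimes a(\varphi)$, where the first factor is the flag. Here $a(\varphi)$ is the corresponding two-qubit product, with $\Lambda$ replaced by $\lambda_\varphi=\operatorname{diag}(1,1,1,e^{\ii\varphi})$. We identify the word with $a$. It is silent exactly when $a(0)=I$.

\textbf{Step 1: constant accuracy.} Fix $\varphi_0\in[\pi/2,3\pi/2]$. We claim that there are silent words $s$ with $s(\varphi_0)$ arbitrarily close to $\mathrm{SWAP}$ up to a phase. If $\varphi_0=\pi$, then $\mathrm{SWAP}$ is a product of three Clifford conjugates of $\lambda_\pi=\mathrm{CZ}$, and this word is silent. Otherwise $\lambda_{\varphi_0}$ is not Clifford. By Fact~\ref{fact:univ}, the values of all words at $\varphi_0$ then form a dense subgroup of $\mathrm{PU}(4)$. The values of the silent words form a normal subgroup of it that contains $\lambda_{\varphi_0}$. The closure of this subgroup is a nontrivial normal subgroup of the simple group $\mathrm{PU}(4)$, so it is the whole group. This proves the claim.

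Define the silent words
\[
c=C_1\,s\,C_1^{-1}s^{-1},\qquad a_0=\big(c\,(I\otimes B)\,c\,(I\otimes B)\big)^{-1}.
\]
Since $c$ is a commutator, $\det a_0(\varphi)=1$ for all $\varphi$. If $s$ equals $\mathrm{SWAP}$ up to a phase, then $c=C\otimes C^{-1}$ and $a_0=C^{-2}\otimes I=C_1$. So for any constant $c_0>0$ we can arrange that $\|a_0(\varphi)-C_1\|<c_0$ on an open interval around $\varphi_0$. We fix $c_0$ in the next step. By compactness, finitely many such intervals cover $[\pi/2,3\pi/2]$. Their intersections with it are the $\cA_i$, and the associated words $a_0$ have bounded length.

\textbf{Step 2: high accuracy.} Define
\[
a_{j+1}=a_j\prod_{\sigma\ne I}\big(\sigma\,C_1^{-1}a_j\,\sigma\big),
\]
where $\sigma$ runs over the $15$ non-identity two-qubit Pauli matrices in the following order. First come the three of the form $I\otimes\sigma'$. Then, for each of the four one-qubit Pauli matrices $\sigma'$, come $X\otimes\sigma'$, $Y\otimes\sigma'$ and $Z\otimes\sigma'$.

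If $a_j$ is silent, then $a_{j+1}(0)=C^{-3}\Omega^4\otimes I$, where $\Omega=XC^{-1}X\cdot YC^{-1}Y\cdot ZC^{-1}Z$. Moving the three factors $C^{-1}$ to the right and using $C^3=I$ shows that $\Omega$ is a Pauli matrix times a power of $\ii$. Hence $\Omega^4=I$, and $a_{j+1}$ is silent. Also $\det a_{j+1}(\varphi)=1$.

If $a_j(\varphi)$ is close enough to $C_1$, we can write $a_j(\varphi)=C_1e^\Theta$ with $\Theta$ small and traceless. Since $\sum_\sigma\sigma\Theta\sigma=0$ when the sum includes the identity,
\[
a_{j+1}(\varphi)=C_1e^{\Theta}\prod_{\sigma\ne I}e^{\sigma\Theta\sigma}=C_1\big(I+O(\|\Theta\|^2)\big).
\]
For a sufficiently small absolute constant $c_0$, induction gives $\|a_j(\varphi)-C_1\|\le2^{-2^j}$ on $\cA_i$. The length of $a_j$ is $O(16^j)$. Thus the gate
\[
\widehat C=\proj0\otimes I+\proj1\otimes C_1
\]
is approximated on $\cA_i$, to any accuracy $\xi'<1/2$, by a silent word of length $O(\log^4(1/\xi'))$.

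\textbf{Step 3: arbitrary reflections.} Let $X_1$ act on the first work qubit. The Pauli matrices $C^{-1}XC$ and $X$ anticommute, so
\[
(\widehat C^{-1}X_1\widehat CX_1)^2=Z\otimes I .
\]
Substituting the word from Step 2 for $\widehat C$ gives a word $\zeta$ that approximates $Z\otimes I$ on $\cA_i$. It is silent because $X_1^2=I$.

Write $F=OZO^{-1}$ with $O$ a real rotation. The gate $\widehat C$ is not Clifford, since it conjugates the flag operator $X$ to $\ket1\bra0\otimes C_1+\ket0\bra1\otimes C_1^\dagger$. By Fact~\ref{fact:univ}, a product of $\polylog(1/\xi)$ Clifford gates and copies of $\widehat C^{\pm1}$ approximates $O\otimes I$ within $\xi/4$ up to a phase. Substituting again gives a word $y$, which need not be silent. The conjugate $w_F=y\zeta y^{-1}$ is silent. With $\xi'=\xi/\polylog(1/\xi)$, it is within $\xi$ of $F\otimes I$ on $\cA_i$ and has length $\polylog(1/\xi)$.
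\end{proof}

\subsection{The stabilizer amplifier}\label{app:amp}

Assume the hypotheses of Proposition~\ref{prop:amp}. Let $P$ be the spectral projector of $V$ for $\cA_i$, and let $M=(V-I)^\dagger(V-I)$. Then $\tr P/d=p\ge1/d$, $\tr M/d\le\nu^2$ and $2P\preceq M$. For a stabilizer state $\psi$ put $q=\bra\psi P\ket\psi$, and put $v=P\psi/\sqrt q$ when $q>0$. Note that $\langle\psi|v\rangle=\sqrt q$.

\begin{lemma}\label{lem:good}
With probability at least $1/16$, a uniform stabilizer state $\psi$ satisfies
\begin{equation}\label{eq:good}
\frac p2\le q\le16\nu^2,\qquad \bra\psi M\ket\psi\le32\nu^2,\qquad \E_{g\in\cG_\psi}\bra vgMg\ket v\le256\nu^2 .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:design}, $\E\,q=p$ and $\E\,q^2\le2p^2$. The Paley--Zygmund inequality gives $\Pr(q\ge p/2)\ge1/8$. By Markov's inequality, $\bra\psi M\ket\psi\le32\nu^2$ fails with probability at most $1/32$. This bound implies $q\le16\nu^2$.

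Next we bound the mean of $\bra\psi PgMgP\ket\psi$ over both $\psi$ and $g\in\cG_\psi$. The event $g=I$ has probability $1/d\le p$ for every $\psi$, so it contributes at most $p\nu^2$. Conditioned on $g\ne I$, Clifford symmetry makes $g$ uniform among the signed non-identity Pauli operators. Given $g$, the law of $\psi$ is invariant under the Pauli matrices that commute with $g$. Hence the conditional mean of $\proj\psi$ is $(I+g)/d\preceq2I/d$. By~\eqref{eq:twirl}, these terms contribute at most
\[
\frac2d\,\E_{g\ne I}\tr(PgMg)\le\frac2d\cdot\frac{d^2}{d^2-1}\cdot\frac{\tr P\,\tr M}d\le\frac83p\nu^2 .
\]
The mean is thus at most $4p\nu^2$. By Markov's inequality, $\E_g\bra\psi PgMgP\ket\psi\le128p\nu^2$ fails with probability at most $1/32$. Dividing by $q\ge p/2$ gives the last inequality in~\eqref{eq:good}. All the conditions hold with probability at least $1/8-2/32$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:amp}]
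Fix $\psi$ satisfying~\eqref{eq:good}, and let $\Psi=\psi\otimes\ket{000}$. Until the last paragraph, expectations are over $z_1,\dots,z_{2k}$.

\textbf{Embedding the walk.} For $a\in\mathbb F_2^{2k}$ let $z^a=\prod_jz_j^{a_j}$. If $a$ and $b$ are distinct and nonzero, they are linearly independent over $\mathbb F_2$. Then $z^a$ and $z^b$ are independent and uniform in $\cG_\psi$. Define a linear map from the model space by
\[
\cJ(\ket a\otimes c)=z^av\otimes c\otimes\ket{00},\qquad c\in\mathbb C^2 .
\]
We omit the factor $\ket{00}$ from now on. The map $\cJ$ need not be an isometry. It satisfies $\cJ X_j=z_j\cJ$, and hence $\cJ D^\circ(t)=D(t)\cJ$. Since $\bra\psi z^a\ket v=\sqrt q$ for all $a$, Lemma~\ref{lem:walk} gives
\begin{equation}\label{eq:signal}
\cJ\beta_0=v\otimes\ket1,\qquad \langle\Psi,\cJ\beta_S\rangle=\frac Tk\sqrt q .
\end{equation}

\textbf{The error in one step.} Let $e_s=\Gamma_s\cJ\beta_{s-1}-\cJ\beta_s$. Abbreviate $t=t^{(s)}$, $F=F^{(s)}$ and $w=w_F(V)$. Expand $D^\circ(t)\beta_{s-1}=\sum_a\ket a\otimes c_a$. The vectors $c_a$ do not depend on the $z_j$. They satisfy $\sum_a\|c_a\|^2=1$, and so $\sum_a\|c_a\|\le2^k=T$. Since $\Gamma^\circ(t,F)=D^\circ(t)\,(I+\proj0\otimes(F-I))\,D^\circ(t)$, we obtain
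\begin{equation}\label{eq:err}
e_s=D(t)\big[(w-F)(v\otimes c_0)+(w-I)\chi\big],\qquad \chi=\sum_{a\ne0}z^av\otimes c_a .
\end{equation}
The first term in the bracket has norm at most $\xi$, because $v$ lies in the range of $P$. For distinct nonzero $a$ and $b$, independence and~\eqref{eq:twirl} give $\E\bra vz^aMz^b\ket v=q\bra\psi M\ket\psi\le512\nu^4$. Together with~\eqref{eq:good} for the terms $a=b$, this yields
\[
\E\,\|((V-I)\otimes I)\chi\|^2\le256\nu^2+512T^2\nu^4\le768\nu^2 .
\]
Using~\eqref{eq:lip} and $\xi\le\nu^2\le\nu$, we conclude that
\begin{equation}\label{eq:first}
\E\,\|e_s\|\le\xi+\sqrt{768}\,\ell\nu\le30\ell\nu .
\end{equation}

The mean component of $e_s$ along $\Psi$ obeys a better bound. We have $D(t)\Psi=\Psi$. By~\eqref{eq:lip} and~\eqref{eq:good},
\begin{equation}\label{eq:drift}
\|(\Gamma_s^\dagger-I)\Psi\|=\|(w^\dagger-I)\Psi\|\le6\ell\nu .
\end{equation}
The operator $w$ does not depend on the $z_j$, and $\E\,\chi=\sqrt q\,\psi\otimes\sum_{a\ne0}c_a$ has norm at most $4\nu T$. So~\eqref{eq:err} gives
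\begin{equation}\label{eq:second}
|\E\,\langle\Psi,e_s\rangle|\le\xi+\big|\langle(w^\dagger-I)\Psi,\E\,\chi\rangle\big|\le25\ell T\nu^2 .
\end{equation}

\textbf{Summing the errors.} Telescoping gives $W\cJ\beta_0-\cJ\beta_S=\sum_s\Gamma_S\cdots\Gamma_{s+1}e_s$. By~\eqref{eq:drift}, the vector $\Gamma_{s+1}^\dagger\cdots\Gamma_S^\dagger\Psi$ is within $6S\ell\nu\le30T\ell\nu$ of $\Psi$, for every choice of the $z_j$. Hence~\eqref{eq:first} and~\eqref{eq:second} imply
\[
|\E\,\langle\Psi,\Gamma_S\cdots\Gamma_{s+1}e_s\rangle|\le25\ell T\nu^2+(30T\ell\nu)(30\ell\nu)\le925\ell^2T\nu^2 .
\]
There are at most $5T$ terms. With~\eqref{eq:signal},
\[
|\E\,\langle\Psi,W(v\otimes\ket1)\rangle|\ge\frac Tk\sqrt{\frac p2}-4625\ell^2T^2\nu^2 .
\]

\textbf{Randomized controls.} Let $\widetilde W^\dagger$ be the unitary that the algorithm applies. Its randomized gates are independent, so averaging over their Pauli matrices replaces each gate by its mean, which is a contraction. By~\eqref{eq:decoy}, for fixed $z_j$ the mean of $\widetilde W$ is within $5T\ell\nu^2/2$ of $W$. The unit vector $v\otimes\ket1$ has flag $1$. By Jensen's inequality, the rejection probability given $\psi$ is therefore at least
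\[
\big|\E\,\langle\Psi,\widetilde W(v\otimes\ket1)\rangle\big|^2\ge\max\left\{0,\ \frac Tk\sqrt{\frac p2}-5000\ell^2T^2\nu^2\right\}^2,
\]
where the expectation now includes the Pauli matrices. Lemma~\ref{lem:good} completes the proof.
\end{proof}

\subsection{Choice of scale}\label{app:scale}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
For $|z|=1$ we have $|z^r-1|\le r|z-1|$, which gives the first bound. Also
\[
|z^r-1-r(z-1)|=\Big|(z-1)\sum_{j=0}^{r-1}(z^j-1)\Big|\le\binom r2|z-1|^2 .
\]
Average over the eigenvalues of $U$ and use $1-\tr U/d=\eta^2/2$. This gives $|\tr U^r/d-1|\le r\eta^2/2+\binom r2\eta^2=(r\eta)^2/2$.

Write the eigenvalues of $U$ as $e^{\ii\theta}$ with $|\theta|\le\pi$. For $0\le j<h$, let $p_j$ be the fraction with $\pi2^{-j-1}<|\theta|\le\pi2^{-j}$. The remaining eigenphases have $|\theta|\le\eps/2\le\eta/2$. Since $|e^{\ii\theta}-1|\le|\theta|$,
\[
\eta^2\le\frac{\eta^2}4+\sum_{j<h}\pi^24^{-j}p_j .
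\]
So some $j$ has $p_j\ge3\cdot4^j\eta^2/(4\pi^2h)\ge(2^j\eta)^2/(14h)$. For $r=2^j$, the corresponding eigenphases of $U^r$ lie in $[\pi/2,3\pi/2]$ modulo $2\pi$. One of the $K_0$ intervals contains at least a $1/K_0$ fraction of them.
\end{proof}

\subsection{Hamiltonians and search}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:ham}]
Let $t=1/(4L)$ and $U=E(t)$. If $H=H_0$, then $U=I$. In general $\|U-I\|\le t\|H-H_0\|\le1/2$, so the optimal phase $\varphi=\arg\tr U$ has $|\varphi|\le\pi/6$. Put $A=tH$ and $B=tH_0-\varphi I$, with eigenvalues $a_j,b_l$ and orthonormal eigenvectors $\alpha_j,\alpha'_l$. Every difference $a_j-b_l$ has modulus less than $\pi$. Therefore
\[
\dist(U)^2=\|e^{-\ii A}-e^{-\ii B}\|_F^2
=\frac1d\sum_{j,l}|e^{-\ii a_j}-e^{-\ii b_l}|^2\,|\langle\alpha_j,\alpha'_l\rangle|^2
\ge\frac4{\pi^2}\|A-B\|_F^2 .
\]
By tracelessness, $\|A-B\|_F^2=t^2\|H-H_0\|_F^2+\varphi^2$. So $\|H-H_0\|_F\ge\eps$ implies $\dist(U)\ge\eps/(2\pi L)$, and Theorem~\ref{thm:main} applies.
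\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:search}]
We use only classical evaluations of $f$ and the phase oracle $\ket x\mapsto(-1)^{f(x)}\ket x$, which is its own inverse. Assume $N\ge4$. Fixing some input qubits gives the phase oracle of $f$ on a subcube. This unitary is a scalar if $f$ is constant on the subcube, and it has $\dist\ge2/\sqrt N$ otherwise. One evaluation and $O(n)$ repetitions of Theorem~\ref{thm:main} with $\eps=N^{-1/2}$ thus decide whether the subcube contains a marked point, with error probability at most $N^{-2}$. We test the whole cube and then fix one bit at a time, which takes at most $n+1$ such decisions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compile}]
Evaluate $f$ on the $O(n^2)$ strings of weight at most two. Let $f_2$ be the polynomial of degree at most two over $\mathbb F_2$ that agrees with $f$ there, and put $g=f\oplus f_2$. The phase gate $(-1)^{f_2}$ is Clifford, so one query to $f$ gives either an evaluation of $g$ or its phase oracle. Run the preceding search on $g$.

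If the search finds nothing, we take $f=f_2$ and sample the output of the given algorithm classically, with no more queries. We do so wrongly with probability at most $1/N$.

Otherwise we have $x$ with $g(x)=1$, and $x$ has weight at least three. Choose three positions where $x$ is $1$, and evaluate $g$ on the eight strings obtained by varying them. If an even number of these values are $1$, then one of the other seven strings is marked and has lower weight. Repeat from that string. Within $n$ rounds we reach a three-dimensional subcube on which $g$ has an odd number of ones. There $g$ equals $y_1y_2y_3$ plus a known polynomial of degree at most two in the free bits $y_1,y_2,y_3$. So its phase oracle is $\mathrm{CCZ}$ times a known Clifford gate. Each Toffoli gate of the given algorithm can now be implemented exactly with one query.
\end{proof}

\section{Deferred proofs in ancilla-free certification}\label{app:free}

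\begin{proof}[Proof of Lemma~\ref{lem:drive}]
Let $s=t/r$ and $\omega=\omega(\psi)$. We have $E(s)=I-\ii s\Delta+O(L^2s^2)$ and
\[
R_g\Delta R_g^\dagger-R_g^\dagger\Delta R_g=\ii[g,\Delta].
\]
One step therefore applies the unitary $I-\ii s\cdot\ii[g,\Delta]+O(L^2s^2)$. By~\eqref{eq:twirl}, the mean of $\ii[g,\Delta]$ is $K=\ii[\proj\psi,\Delta]$. The averaged channel of one step thus agrees with conjugation by $e^{-\ii sK}$ up to $O(L^2s^2)$ in diamond norm. After $r$ steps the error is $O(L^2t^2/r)$, which is below any fixed constant for a suitable $r=O(1+L^2t^2)$.

Let $\phi=(I-\proj\psi)\Delta\psi$, so that $\|\phi\|=\omega$ and $K=\ii(\ket\psi\bra\phi-\ket\phi\bra\psi)$. Then $\bra\psi K\ket\psi=0$ and $K^2\psi=\omega^2\psi$, which gives $\bra\psi e^{-\ii tK}\ket\psi=\cos\omega t$. Under the ideal evolution, $\E\,Y=2\cos^2\omega t-1=\cos2\omega t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:freq}]
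Put $\gamma_j=(5/4)^j(b-a)$, $\omega_j=a+\gamma_j$ and $\tau_j=4/\gamma_j$. We run one test for each $j\ge0$ with $\omega_j\le2L$. In test $j$, draw $t\in[0,\tau_j]$ with density $2(\tau_j-t)/\tau_j^2$, run Algorithm~\ref{alg:drive}, and record $Y\cos(2\omega_jt)$. For this density, $\E\cos(2xt)=\sinc^2(x\tau_j)$, where $\sinc y=(\sin y)/y$. The mean of the record is therefore within $1/50$ of
\[
\tfrac12\sinc^2\big((\omega-\omega_j)\tau_j\big)+\tfrac12\sinc^2\big((\omega+\omega_j)\tau_j\big).
\]
If $\omega\le a$, both arguments have modulus at least $4$, and this is at most $1/16$ for every $j$. If $\omega\ge b$, then $\omega_j\le\omega<\omega_{j+1}$ for some tested $j$. For that $j$ the first argument is at most $1$, and the expression exceeds $1/3$.

In test $j$, average $O(j+1)$ records. Declare $\omega\ge b$ if any average exceeds $1/5$. By Hoeffding's inequality, we can make the probability that average $j$ deviates from its mean by more than $1/10$ at most $2^{-j}/200$. The total error probability is then at most $1/100$. The evolution time is $O(\sum_j(j+1)\tau_j)=O(1/(b-a))$. Since $L\tau_j\ge2$, the number of queries is $O(\sum_j(j+1)L^2\tau_j^2)=O(L^2/(b-a)^2)$.
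\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
For Bell pairs, the reduced state of the system is $I/d$, and the claim follows from $\tr\Delta=0$.

Now let $\psi$ be uniform, and assume $\eta=\|\Delta\|_F>0$, since otherwise there is nothing to prove. Write $m_j=\bra\psi\Delta^j\ket\psi$, so that $\omega^2=m_2-m_1^2$. By~\eqref{eq:design} and $\|\Delta\|\le2L$,
\[
\E\,m_1^2=\frac{\eta^2}{d+1}\le\frac{4L^2}d,\qquad \E\,m_2=\eta^2,\qquad
\operatorname{Var}m_2=\frac{\tr\Delta^4/d-\eta^4}{d+1}\le\frac{4L^2\eta^2}d .
\]
We have $|\omega-\sqrt{m_2}|\le|m_1|$ and $|\sqrt{m_2}-\eta|\le|m_2-\eta^2|/\eta$. Hence $(\E(\omega-\eta)^2)^{1/2}\le4L/\sqrt d$, and Markov's inequality gives the first bound.

For the second bound, $\E\,\omega^2=\eta^2d/(d+1)\ge2\eta^2/3$ and $\E\,\omega^4\le\E\,m_2^2\le2\eta^4d/(d+1)$. The Paley--Zygmund inequality gives $\Pr(\omega^2\ge\eta^2/3)\ge d/(8(d+1))\ge1/12$.
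\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
A trial chooses $\psi$ and runs the test of Lemma~\ref{lem:freq} with that $\psi$. It rejects if the test declares $\omega\ge b$. We apply Lemma~\ref{lem:conc} in three cases.

If $\gamma\ge48L/\sqrt d$, take $\psi$ uniform, $a=\eps_1+\gamma/4$ and $b=\eps_2-\gamma/4$. The trial errs with probability at most $1/9+1/100$.

If $\eps_1=0$, take $\psi$ uniform, $a=0$ and $b=\eps_2/2$. The trial rejects with probability at most $1/100$ if $H=H_0$, and with probability at least $0.99/12$ if $\|\Delta\|_F\ge\eps_2$.

Otherwise take $n$ Bell pairs, $a=\eps_1$ and $b=\eps_2$. The trial errs with probability at most $1/100$.

In each case a trial uses evolution time $O(1/\gamma)$ and $O(L^2/\gamma^2)$ queries, and its rejection probabilities on the two sides of the promise are separated by known constants. Thresholding the outcomes of $O(\log(1/\delta))$ independent trials reduces the error probability to $\delta$. The first two cases use no ancilla.
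\end{proof}

\end{document}
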